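# Cycle packings and the worst-case conservatism of lifting for constrained switching linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven stability guarantees for a switching linear system constrained by an automaton can be obtained by lifting. The constrained joint spectral radius $\hat\rho$ is bounded by $\rho(\mathbf\Pi_l)^{1/l}$, where $\mathbf\Pi_l$ is the set of admissible products of length $l$. We ask how much this step loses. For systems of dimension $n$ with $\hat\rho>0$, we show that $\rho(\mathbf\Pi_l)/\hat\rho^{\,l}$ grows at most polynomially, with a degree given by a combinatorial formula. This degree is attained on every automaton with at least two nodes and distinct edge labels. Up to a constant depending only on the number of nodes, it equals $(n-1)\nu$, where $\nu$ is the fractional cycle packing number of the automaton. We also prove a converse to the lifting inequality, with explicit constants and degree $\lfloor (n-1)\nu\rfloor$. Given bounds on the modes and on the number of nodes, it turns sampled trajectories into a deterministic lower bound on $\hat\rho$.

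## 1. Introduction

This paper studies the accuracy that is lost when a constrained switching linear system is replaced by an unconstrained one in the same state space.

**Lifting.** A *constrained switching linear system* evolves as
$$x_{t+1}=A_{\sigma(t)}x_t,\qquad x_t\in\mathbb R^n,$$
where the sequence $\sigma$ is read along a path of an automaton with $q$ nodes. It is stable exactly when its constrained joint spectral radius $\hat\rho$ is less than one (Dai, 2012).

Banse, Wang and Jungers (2022a) certify stability from data by letting the admissible products of length $l$ switch freely. They show that the resulting bound tends to $\hat\rho$, without a rate, and they name the gap as a source of conservatism. Their sample requirement can grow exponentially with $l$, so the rate matters. They relate that requirement to the entropy of the automaton. We ask which property of the automaton controls the gap, and find that it is the way its cycles can be packed.

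**Earlier work.** Banse, Wang and Jungers (2022b) avoid the lifting by sampling multiple Lyapunov functions. Exact lifts exist in dimension $nq$ (Kozyakin, 2014; Xu and Açıkmeşe, 2020). Combined with the classical polynomial bound on matrix products (see Jungers, 2009), they bound $\rho(\mathbf\Pi_l)/\hat\rho^{\,l}$ by a polynomial of degree $nq-1$, with a system-dependent constant. Cicone, Guglielmi and Protasov (2018) give the underlying triangular reduction directly on graphs. Philippe, Millerioux and Jungers (2017) give conditions for bounded products, using sets of nodes that meet every cycle.

Our chains of cycles are modelled on the criterion of Weber and Seidl (1991) for polynomial ambiguity. See also Jungers, Protasov and Blondel (2008). Those works treat a given set of nonnegative integer matrices, whereas we seek the worst real matrices on a given graph. Individual real systems can have irrational growth exponents (Colbrook and Stepaniants, 2026).

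For unconstrained systems, uniform polynomial bounds and Hölder estimates were studied and conjectured by Epperlein and Wirth (2025). We claim no priority for the one-node case of our results.

**Outline.** Section 2 states the problem and defines two graph parameters. Section 3 determines the exact worst-case degree for automata with distinct labels and $q\ge2$ (Theorem 3). It then proves a bound with explicit constants for all automata (Theorem 5). For distinct labels and $q\ge2$, its degree is optimal up to an additive term $q(q+1)$. We end with consequences for sampled data and for perturbations of the modes.

## 2. Problem setting

### 2.1 Preliminaries

**Constrained joint spectral radius.** An *automaton* $\mathbf G(V,E)$ is a strongly connected directed graph with at least one edge, whose edges carry labels in $\{1,\dots,m\}$. Loops and parallel edges are allowed, every label is used, and $q=|V|$. We say that $\mathbf G$ has *distinct labels* if no two edges share a label. A word is *accepted* if it labels a path.

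Paths may repeat nodes, while cycles are simple. A set $Y\subseteq V$ is *acyclic* if it contains no cycle. In that case $|Y|\le q-1$, and a path has at most $|Y|$ consecutive nodes in $Y$.

Let $\mathbf\Sigma=\{A_1,\dots,A_m\}\subset\mathbb R^{n\times n}$ be the modes, and write $A_e$ for the mode on the edge $e$. Let $\mathbf\Pi_l$ be the set of products $A_{e_l}\cdots A_{e_1}$ along paths $e_1\dots e_l$. With $\|\cdot\|$ the Euclidean norm, the *constrained joint spectral radius* (CJSR) is
$$\hat\rho=\rho(\mathbf G,\mathbf\Sigma)=\lim_{l\to\infty}\ \max_{\mathbf A\in\mathbf\Pi_l}\|\mathbf A\|^{1/l}.$$
For a set of matrices, $\rho(\cdot)$ denotes the unconstrained joint spectral radius.

**Fractional cycle packing.** Define
$$\nu=\max\Big\{\sum_C y_C:\ y\ge0,\ \sum_{C\ni v}y_C\le1\ \text{ for all } v\in V\Big\},\qquad \mu_n=\lfloor (n-1)\nu\rfloor,$$
where $C$ ranges over the cycles. Then $1\le\nu\le q$. A list of cycles in which each node occurs at most $n-1$ times has at most $\mu_n$ members.

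**Chains.** A *chain of length* $d\ge1$ consists of cycles $C_1,\dots,C_d$, not necessarily different, and paths $R_j$ from a node of $C_j$ to a node of $C_{j+1}$. A path $R_j$ may be a single node. We associate with the chain the node sets
$$U_0=C_1,\qquad U_j=C_j\cup R_j\cup C_{j+1}\quad(0<j<d),\qquad U_d=C_d .$$
Its *load* is $\max_v|\{j:v\in U_j\}|$. For $n\ge2$, let $\kappa_n$ be the largest length of a chain of load at most $n$. Set $\kappa_1=0$.

### 2.2 Problem formulation

**Model-based setting.** The lifting inequality of Banse, Wang and Jungers (2022a) and the elementary norm bound give
$$\hat\rho^{\,l}\le\rho(\mathbf\Pi_l)\le\max_{\mathbf A\in\mathbf\Pi_l}\|\mathbf A\|. \tag{1}$$
Given $\mathbf G$ and $n$, we seek the least $d$ such that $\rho(\mathbf\Pi_l)=O(l^d\hat\rho^{\,l})$ for every system with $\hat\rho>0$.

**Data-driven setting.** A sample $\omega_N$ consists of $N$ pairs $(x,\mathbf Ax)$ with $\|x\|=1$ and $\mathbf A\in\mathbf\Pi_l$. For a fixed $c_0\ge1$, the same authors compute
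$$\gamma^*(\omega_N)=\min\big\{\gamma\ge0:\ \exists P,\ I\preceq P\preceq c_0I,\ \ (\mathbf Ax)^TP\mathbf Ax\le\gamma^{2l}x^TPx\ \text{ on }\omega_N\big\},$$
and derive from it a probabilistic upper bound on $\hat\rho$. To obtain a lower bound as well, we need a converse to (1) whose constants do not require knowledge of the model.

## 3. Main results

We first compare the two graph parameters. We then show that $\kappa_n$ answers the model-based question, and that $\mu_n$ gives a bound with explicit constants.

**Proposition 1.** *For all $n\ge1$,*
$$(n-1)\nu-q(q+1)\le\kappa_n\le\mu_n\le q(n-1).$$
*If every node has a loop and $\mathbf G$ has a Hamiltonian path, then $\kappa_n=\mu_n=q(n-1)$.*

*Proof.* A node lying on $p\ge1$ of the cycles of a chain belongs to at least $p+1$ of the sets $U_j$. So $p\le n-1$ when the load is at most $n$, and hence $\kappa_n\le\mu_n$.

The lower bound is trivial if $n\le q+1$. Otherwise take a basic optimal packing $y$, which uses at most $q$ cycles. List each cycle $C$ consecutively $\lfloor(n-q-1)y_C\rfloor$ times. Join equal cycles by single nodes and different cycles by arbitrary paths. The two end sets and the sets joining different cycles number at most $q+1$. The remaining sets contribute at most $n-q-1$ to the load. The length is at least $(n-q-1)\nu-q\ge(n-1)\nu-q(q+1)$.

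For the last claim, follow the Hamiltonian path and list each loop $n-1$ times. ∎

For example, take three nodes with all six edges between different nodes. Every cycle has at least two nodes, and the three 2-cycles can each receive weight $1/2$. Thus $\nu=3/2$ and $\kappa_n=3n/2+O(1)$, whereas the exact lift gives the degree $3n-1$.

**The exact degree.** The upper bound rests on a counting lemma.

**Lemma 2.** *Let $S_1,\dots,S_k\subseteq V$, with each node in at most $n$ of these sets. For a path with nodes $v_0,\dots,v_l$, where $l\ge1$, the number of nondecreasing maps $\iota:\{0,\dots,l\}\to\{1,\dots,k\}$ with $v_t\in S_{\iota(t)}$ for all $t$ is at most $c(k,q)\,l^{\kappa_n}$.*

*Proof.* A *stay* is a maximal time interval on which $\iota$ is constant. It is *long* if it has at least $q+1$ instants. The other stays occupy at most $kq$ instants in total.

Let the long stays begin at $t_1<\dots<t_p$ and have values $j_1<\dots<j_p$. Call an index $a\ge2$ *free* if
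$$v_t\in S_{j_{a-1}}\quad\text{for all } t_{a-1}\le t\le t_a+q.$$
Fix the values taken by $\iota$, which stays are long, the lengths of the other stays, and which indices are free. The number of such choices is bounded in terms of $k$ and $q$. The map $\iota$ is then determined by $t_2,\dots,t_p$.

If $a$ is not free, let $\tau$ be the first time after $t_{a-1}$ with $v_\tau\notin S_{j_{a-1}}$. Then $t_a-kq\le\tau\le t_a+q$. Since $\tau$ is determined by $t_{a-1}$, there are at most $(k+1)q+1$ choices for $t_a$. If $a$ is free, there are at most $l$ choices. It remains to show that at most $\kappa_n$ indices are free.

Let $a_1<\dots<a_d$ be the free indices, with $d\ge1$. The window $[t_{a_b},t_{a_b}+q]$ lies in a single stay. During this window the path traverses a cycle $C_b$, and
$$C_b\subseteq S_{j_{a_b-1}}\cap S_{j_{a_b}}.$$
Join these cycles by the intervening parts of the path, obtaining a chain.

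For $0<b<d$, every node $v_t$ of $U_b$ lies in some $S_i$ with $j_{a_b}\le i<j_{a_{b+1}}$. Indeed, take $i=\iota(t)$ if $t<t_{a_{b+1}}$, and $i=j_{a_{b+1}-1}$ otherwise. Also $U_0\subseteq S_{j_{a_1-1}}$ and $U_d\subseteq S_{j_{a_d}}$. Different sets $U_b$ thus use disjoint ranges of indices $i$. The load is therefore at most $n$, and $d\le\kappa_n$. ∎

**Theorem 3.** *Fix an automaton $\mathbf G$ and a dimension $n$.*

1. *For every system with $\hat\rho>0$, there is a constant $c$ such that*
$$\rho(\mathbf\Pi_l)\le\max_{\mathbf A\in\mathbf\Pi_l}\|\mathbf A\|\le c\,l^{\kappa_n}\hat\rho^{\,l}\qquad\text{for all } l\ge1 .$$
2. *If $\mathbf G$ has distinct labels and $q\ge2$, there are modes with entries in $\{0,1\}$ and a constant $c'>0$ such that $\hat\rho=1$ and $\rho(\mathbf\Pi_l)\ge c'\,l^{\kappa_n}$ for all large $l$.*
3. *For systems with invertible modes, both statements hold with $n-1$ in place of $\kappa_n$.*

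*Proof of 1.* Scale the modes so that $\hat\rho=1$. A family of subspaces $(W_v)_{v\in V}$ is *invariant* if $A_eW_u\subseteq W_v$ for each edge $e$ from $u$ to $v$. Take a maximal strictly decreasing sequence of invariant families
$$(\mathbb R^n)_{v\in V}=W^1\supsetneq W^2\supsetneq\dots\supsetneq W^{k+1}=0.$$
Let $X_v^i$ be the orthogonal complement of $W_v^{i+1}$ in $W_v^i$, and let $S_i=\{v:X_v^i\ne0\}$. Each node lies in at most $n$ of the sets $S_i$. The matrices $A_e$ are block triangular in these decompositions.

We recall the standard argument that products of the $i$-th diagonal blocks along paths are bounded. The vectors of $X^i_v$ with bounded images under these products form a family invariant under the blocks. By maximality, this family is either $X^i$ or zero. In the first case we are done. In the second, each unit vector has an image of norm greater than $2$ along some path. By compactness these paths can be taken of bounded length. Concatenating them gives exponential growth, contradicting $\hat\rho=1$.

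Now expand a product in $\mathbf\Pi_l$ into blocks. Its nonzero terms correspond to maps $\iota$ as in Lemma 2. Each term consists of at most $k$ products of diagonal blocks and at most $k-1$ other blocks, so it is bounded independently of the path. Lemma 2 gives the claim.

*Proof of 2.* For $n=1$, let all modes equal $1$. For $n\ge2$, take a chain of length $d=\kappa_n$ and load at most $n$.

We first arrange that $C_1\cup C_d$ has at least two nodes. Suppose that $C_1=C_d=\{v\}$ as node sets.

- If all $C_j$ equal $\{v\}$, then $d\le n-1$. Replace the chain by $d$ copies of a cycle with at least two nodes.
- Otherwise choose $j$ with $C_j=\{v\}\ne C_{j+1}$. Reorder the chain as $C_{j+1},\dots,C_d,C_1,\dots,C_j$, joining $C_d$ to $C_1$ by the node $v$. The sets $U_j,\{v\},\{v\}$ are replaced by $C_{j+1},\{v\},\{v\}$, so the load does not increase.

Choose a colouring $\chi:V\to\{1,2\}$ that takes both values on $C_1\cup C_d$. Call $I_v=\{j:v\in U_j\}$ the set of *levels* at $v$. Choose injections $\phi_v:I_v\to\{1,\dots,n\}$ with
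$$\phi_v(0)=\chi(v)\ \text{ if }0\in I_v,\qquad \phi_v(d)=3-\chi(v)\ \text{ if } d\in I_v.$$
For an edge $e$ from $u$ to $v$, give $A_e$ a $1$ in position $(\phi_v(j),\phi_u(i))$ whenever $i\in I_u$, $j\in I_v$ and $j\in\{i,i+1\}$. All other entries are zero. Since the labels are distinct, this defines a set of modes.

An entry of an admissible product counts nondecreasing sequences of levels, so $\hat\rho\le1$. Following $C_1$ at level $0$ shows that $\hat\rho=1$.

Call a path of length $l$ a *sweep* if it follows $C_1,R_1,C_2,\dots,C_d$ in order and spends at least $l/(2d)$ steps on each $C_j$. For large $l$, every node of $C_1$ starts a sweep and every node of $C_d$ ends one. Along a sweep, the level can rise from $j-1$ to $j$ at any of the steps spent on $C_j$. Hence the product along a sweep from $u$ to $v$ satisfies
$$\mathbf A_{\,3-\chi(v),\,\chi(u)}\ge g:=\big(l/(2d)\big)^d. \tag{2}$$

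If some sweep has $\chi(u)\ne\chi(v)$, this is a diagonal entry of a nonnegative matrix, so $\rho(\mathbf\Pi_l)\ge g$. Otherwise there is a sweep with both ends of colour $1$ and another with both ends of colour $2$. The product of their two matrices has a diagonal entry at least $g^2$. Again $\rho(\mathbf\Pi_l)\ge g$.

*Proof of 3.* If the modes are invertible, strong connectivity forces $\dim W^i_v$ to be independent of $v$. Hence $k\le n$, and there are $O(l^{n-1})$ nondecreasing maps $\iota$.

For the lower bound with $n\ge2$, take $d=n-1$ copies of a cycle with at least two nodes. Repeat the construction above with $I_v=\{0,\dots,n-1\}$ at every node. Each mode is then a unipotent Jordan block with permuted rows and columns, and is invertible. ∎

For the systems in part 2, the lifted bound satisfies
$$\rho(\mathbf\Pi_l)^{1/l}=1+\kappa_n\frac{\ln l}{l}+O(1/l).$$

Small entropy gives no protection against this loss. Take an automaton with distinct labels and subdivide every edge into $p$ edges with new labels. This divides the entropy by $p$. It does not decrease $\kappa_n$, because in a subdivided chain a new node belongs to $U_j$ only if the tail of its edge does. So automata of arbitrarily small entropy can have arbitrarily large degree, already for $n=2$.

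When labels are repeated, $\kappa_n$ is only an upper bound. Still, every genuine constraint produces a polynomial loss in some dimension.

**Proposition 4.** *Suppose that $\mathbf G$ does not accept every word. For each $d\ge1$ there is a system of dimension $O_{\mathbf G}(d)$ with $\hat\rho=1$ and $\limsup_l\rho(\mathbf\Pi_l)/l^d>0$.*

*Proof.* Let $fa$ be a shortest rejected word, with last letter $a$. Then $f$ is nonempty and accepted. Fix a node $v$ and choose three words: $u$ labels a cycle at $v$; $\alpha$ begins with $a$ and labels a path ending at $v$; $\beta$ ends with $f$ and labels a path starting at $v$.

Build an auxiliary graph on nodes $o,h_0,\dots,h_d$ by adding internally disjoint paths. One is labelled $\alpha$ and goes from $o$ to $h_0$. One is labelled $\beta$ and goes from $h_d$ to $o$. Paths labelled $u$ go from each $h_j$ to itself and, for $j<d$, to $h_{j+1}$. Let $A_i$ be the transposed adjacency matrix of the edges labelled $i$.

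An auxiliary path whose label is accepted by $\mathbf G$ cannot traverse the whole $\beta$-path and then continue, since it would read $fa$. It therefore leaves $o$ at most once, and there are polynomially many such paths of each length. Together with the words $u^k$, this gives $\hat\rho=1$. Finally, $\alpha u^k\beta$ is accepted, and its product has $(o,o)$ entry at least $\binom kd$. ∎

**A converse with explicit constants.** The proof of Theorem 3 gives no control of the constant $c$ near reducible systems. The next result provides such control. Set
$$K=(8n^{3/2})^{nq},\qquad D=q(n+q-2).$$

**Theorem 5.** *Let $\mathbf G$ be any automaton. Suppose that $\|A_i\|\le\Lambda$ for all $i$, that $\hat\rho\le r$, and that $0<r\le\Lambda$. Then for all $l\ge1$,*
$$\max_{\mathbf A\in\mathbf\Pi_l}\|\mathbf A\|\le K\,(\Lambda/r)^D\,l^{\mu_n}\,r^l. \tag{3}$$
*In particular, if $\hat\rho>0$, then*
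$$1\le\frac{\rho(\mathbf\Pi_l)}{\hat\rho^{\,l}}\le K\left(\frac{\sqrt n\,\rho(\mathbf\Sigma)}{\hat\rho}\right)^{D}l^{\mu_n}. \tag{4}$$

We prepare the proof of (3). By increasing $r$ and $\Lambda$ slightly and passing to the limit, we may assume $r>\hat\rho$. Divide the modes by $r$ and put $L=\Lambda/r\ge1$.

Let $|x|_v$ be the supremum of $\|\mathbf Ax\|$ over the products along paths from $v$, including the empty path. These norms form a multinorm in the sense of Philippe et al. (2016): along a trajectory $x_t$ with nodes $v_t$, the quantity $|x_t|_{v_t}$ never increases. The Euclidean norm grows by a factor at most $L$ per step.

By John's theorem, each node $v$ has orthonormal *axes* and positive *weights* $w_{v,1}\ge\dots\ge w_{v,n}$ such that, in the corresponding coordinates $\xi_i$ of $x$,
$$\Big(\sum_i w_{v,i}^2\xi_i^2\Big)^{1/2}\le|x|_v\le\sqrt n\,\Big(\sum_i w_{v,i}^2\xi_i^2\Big)^{1/2}. \tag{5}$$
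We call $w_{v,1}$ the *top* weight of $v$ and the others *secondary*.

A vector $x$ at the node $v$ is *$(\alpha,\beta)$-split* if $x=a+b$ with $|a|_v\le\alpha$ and $\|b\|\le\beta$. This is the decomposition behind the $K$-functional of interpolation theory (Bergh and Löfström, 1976). We shall lower the ratio $\alpha/\beta$ through the range of weights, paying one factor $l$ for each cycle of a packing.

In the next two lemmas, $0<s'\le s$, the set $Y$ is acyclic, and $\Theta=4nL^{|Y|+1}$. We consider a trajectory $x_0,\dots,x_T$, with $T\le l$, such that
$$\|x_0\|\le\beta\quad\text{and every } x_t\text{ is }(s\beta,\beta)\text{-split}. \tag{6}$$

**Lemma 6.** *Assume (6). Suppose that for each $t<T$, the node $v_t$ either lies in $Y$ or has no weight in the open interval $(s',s)$. Then every $x_t$ is $(l s'\Theta\beta,\ \Theta\beta)$-split.*

*Proof.* Call $t$ *regular* if $t<T$ and $v_t\notin Y$. At a regular time, let $Q$ be the orthogonal projection onto the span $H$ of the axes of weight at least $s$. All other axes have weight at most $s'$. By (5), for every $x$,
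$$\|Qx\|\le|x|_{v_t}/s,\qquad |x-Qx|_{v_t}\le\sqrt n\,s'\|x\|.$$
Let $z_t=\min_{h\in H}|x_t-h|_{v_t}$, with minimizer $h_t$. For any decomposition $x_t=a+b$, the choice $h=Qb$ gives
$$z_t\le|a|_{v_t}+\sqrt n\,s'\|b\|. \tag{7}$$
For the decomposition in (6), this yields $z_t\le(1+\sqrt n)s\beta$. Since $h_t=Qa+Qb-Q(x_t-h_t)$, we obtain
$$\|h_t\|\le(3+\sqrt n)\beta\le4\sqrt n\,\beta. \tag{8}$$

Consecutive regular times $t<t'$ satisfy $t'-t\le|Y|+1$. Propagate the decomposition $x_t=(x_t-h_t)+h_t$ to time $t'$. Then (7) and (8) give
$$z_{t'}\le z_t+s'\Theta\beta.$$
The first regular time is at most $|Y|$, and there (7) with $a=0$ gives $z_t\le s'\Theta\beta$. There are at most $l$ regular times, so $z_t\le ls'\Theta\beta$ at all of them.

For an arbitrary time $t'\le T$, propagate the same decomposition from the latest regular time $t\le t'$. This takes at most $|Y|+1$ steps and gives the required splitting. If there is no such time, then $t'\le|Y|$ and $\|x_{t'}\|\le\Theta\beta$. ∎

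Top weights can be crossed without a further factor $l$. This is why $n-1$ appears in $\mu_n$.

**Lemma 7.** *Assume (6). Suppose that no node outside $Y$ has a secondary weight in $(s',s)$, and that at most $p$ nodes outside $Y$ have their top weight there. Then every $x_t$ is $(ls'\beta',\beta')$-split, where*
$$\beta'=(2\sqrt n\,\Theta)^{p+1}\beta.$$

*Proof.* We use induction on $p$. If the trajectory visits no node outside $Y$ with top weight in $(s',s)$, Lemma 6 applies. This covers $p=0$.

Otherwise let $\tau$ be the first such visit, and let $s''\in(s',s)$ be the top weight of $v_\tau$. Lemma 6 proves the claim up to time $\tau$. It also gives $x_\tau=a+b$ with $|a|_{v_\tau}\le ls'\Theta\beta$ and $\|b\|\le\Theta\beta$.

By (5), $|b|_{v_\tau}\le s''\sqrt n\,\Theta\beta$, and this bound persists along the path. So the trajectory starting from $b$ satisfies (6) with $s''$ and $\sqrt n\,\Theta\beta$ in place of $s$ and $\beta$. At most $p-1$ nodes outside $Y$ have their top weight in $(s',s'')$. By induction, every point of this trajectory is $(ls'\beta'/2,\ \beta'/2)$-split.

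The trajectory starting from $a$ has multinorm at most $ls'\Theta\beta\le ls'\beta'/2$. Adding the two trajectories proves the claim. ∎

*Proof of Theorem 5.* If $n=1$, products along closed paths have modulus at most one. Deleting closed subpaths leaves at most $q-1\le D$ edges, which proves (3). Assume now that $n\ge2$.

List the $q(n-1)$ secondary weights in nonincreasing order, each with its node. Cut the list into consecutive groups, closing a group as soon as its nodes contain a cycle. We obtain $k\ge1$ closed groups and a remainder, possibly empty. Choose one cycle from each closed group. Each node occurs in at most $n-1$ of these cycles, so
$$k\le\mu_n.$$

Let $s_0$ be the largest of all weights. For $1\le j\le k$, let $s_j$ be the last weight in group $j$, and let $Y_j$ be the set of nodes of its other entries. Let $Y_{k+1}$ be the set of nodes of the remainder. All these sets are acyclic, and no node outside $Y_j$ has a secondary weight in $(s_j,s_{j-1})$.

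Let $p_j$ be the number of nodes with top weight in $(s_j,s_{j-1})$. These intervals are disjoint and exclude $s_0$, so $\sum_jp_j\le q-1$.

Take a trajectory of length $l$ with $\|x_0\|=1$. By (5), all its points are $(s_0\beta_0,\beta_0)$-split with $\beta_0=\sqrt n$. Successive applications of Lemma 7 show that they are $(s_j\beta_j,\beta_j)$-split, where
$$\beta_j=l\,\big(8n^{3/2}L^{|Y_j|+1}\big)^{p_j+1}\beta_{j-1}.$$
At a node outside $Y_{k+1}$, all weights are at least $s_k$, so $\|x_t\|\le2\beta_k$ there. Propagating from the last such time, or from time $0$ if there is none, gives
$$\|x_l\|\le2L^{|Y_{k+1}|}\beta_k.$$

In this bound the power of $l$ is $k\le\mu_n$. The numerical factor is at most $2\sqrt n\,(8n^{3/2})^{k+q-1}\le K$. Since $|Y_j|+1\le q$, the power of $L$ is at most
$$\sum_{j\le k}(|Y_j|+1)+|Y_{k+1}|+q\sum_{j\le k}p_j\le q(n-1)+q(q-1)=D.$$
This proves (3).

For (4), fix $\varepsilon>0$ and take a norm in which every mode has norm at most $\rho(\mathbf\Sigma)+\varepsilon$ (see Jungers, 2009). By John's theorem, a change of basis allows $\Lambda=\sqrt n\,(\rho(\mathbf\Sigma)+\varepsilon)$. This does not affect $\hat\rho$ or $\rho(\mathbf\Pi_l)$. Apply (1) and (3) with $r=\hat\rho$, and let $\varepsilon\to0$. ∎

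For distinct labels and $q\ge2$, Proposition 1 and Theorem 3 show that the degree in (4) is within $q(q+1)$ of the best possible. It is exactly optimal whenever $\kappa_n=\mu_n$. In particular, $q(n-1)$ is the optimal degree over all automata with $q\ge2$ nodes.

**Consequences.** We now return to the data-driven question.

**Corollary 8.** *Suppose that $\|A_i\|\le\Lambda$ for all $i$, with $\Lambda>0$, and that $l>D$. Then every sample satisfies*
$$\hat\rho\ \ge\ \left(\frac{\gamma^*(\omega_N)^l}{K\,\Lambda^D\,l^{\mu_n}}\right)^{1/(l-D)}.$$
*If only an upper bound on $q$ is known, it may be used in $K$ and $D$, with $q(n-1)$ in place of $\mu_n$.*

*Proof.* The choice $P=I$ gives $\gamma^*(\omega_N)^l\le\max_{\mathbf A\in\mathbf\Pi_l}\|\mathbf A\|$. Apply (3) with $r=\hat\rho$, or let $r\to0$ if $\hat\rho=0$. The right side of (3) is nondecreasing in $K$, $D$ and $\mu_n$. ∎

The packing number also governs the sensitivity of the CJSR to errors in the modes.

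**Corollary 9.** *Consider two systems on $\mathbf G$ whose modes have norm at most $\Lambda$ and whose CJSRs $\hat\rho,\hat\rho'$ are at least $r_0>0$. If $\max_i\|A_i-A_i'\|\le\delta\le1$, then*
$$|\hat\rho-\hat\rho'|\le c(n,q,\Lambda,r_0)\,\delta^{1/(\mu_n+1)}.$$
*If $\mathbf G$ has distinct labels, $q\ge2$ and $n\ge3$, then no exponent larger than $1/\kappa_{n-1}$ is valid for all $\Lambda$ and $r_0$. For such automata, the reciprocal of the best exponent is therefore $n\nu+O(q^2)$.*

*Proof.* For $0<\varepsilon\le1$, form the multinorm above for the modes $A_i/((1+\varepsilon)\hat\rho)$. By (3),
$$\|x\|\le|x|_v\le c\,\varepsilon^{-\mu_n}\|x\|.$$
For an edge $e$ from $u$ to $v$, it follows that
$$|A_e'x|_v\le\big((1+\varepsilon)\hat\rho+c\,\delta\,\varepsilon^{-\mu_n}\big)|x|_u.$$
The factor on the right bounds $\hat\rho'$. Take $\varepsilon=\delta^{1/(\mu_n+1)}$, and then exchange the two systems.

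For the converse, use the construction of Theorem 3(2) in dimension $n-1$, with $d=\kappa_{n-1}$. Add a level $d+1$ at every node, using the $n$-th coordinate and the same transition rule. The CJSR is still $1$. Perturb the modes by adding a transition of weight $\delta$ from level $d+1$ to level $0$ on every edge whose head lies in $C_1$.

Close a sweep of length $l$ by a return path with between $2$ and $q+1$ edges. On the first return edge the level can rise to $d+1$, and on the last it can drop to $0$. By (2), the product along this closed path has a diagonal entry at least $\delta\,(l/(2d))^d$. For small $\delta$, choose $l=\lceil2d(2/\delta)^{1/d}\rceil$. Then
$$\hat\rho'\ge2^{1/(l+q+1)}\ge1+c'\delta^{1/d}.$$
The last assertion follows from Proposition 1. ∎

## 4. Conclusion

We have quantified the conservatism of letting the admissible products of a constrained system switch freely. On an automaton with distinct labels and at least two nodes, the worst loss among systems with $\hat\rho>0$ is a factor of order $l^{\kappa_n}$. The degree $\kappa_n$ grows with the dimension at the rate given by the fractional cycle packing number. For every automaton, a converse to the lifting inequality holds with explicit constants and degree $\lfloor(n-1)\nu\rfloor$. Given bounds on the modes and on the number of nodes, it complements the known data-driven upper bound on the CJSR with a lower bound.

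Two questions remain open. We do not know whether Theorem 5 always holds with $\kappa_n$ in place of $\mu_n$. For automata with repeated labels, the exact degree depends only on the accepted language, and we have bounded it without determining it.
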